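# Autocorrelation functions generically determine causal ancestry in linear and bounded nonlinear autoregressions with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** PCMCI⁺ uses autocorrelation to orient contemporaneous links, assuming that all common drivers are measured without error. We show that autocorrelation identifies causal ancestry without this assumption. Call the exponential decay rates in an autocorrelation function its *resonances*. For generic mechanisms, one variable is an ancestor of another if and only if each of its resonances is also a resonance of the other. We prove this for stable linear models and for three nonparametric classes with bounded mechanisms and an additive Gaussian noise term, provided every recorded variable depends on its own previous value. The graph may otherwise have any finite lags, contemporaneous links, feedback loops and finitely many hidden variables. Records may be subsampled at a common step, averaged, and corrupted by white noise, and they need not overlap in time. The main step shows that a single autocorrelation function generically contains the whole nontrivial spectrum of the subsystem upstream of it. We also give an estimator that is pointwise consistent for a sufficiently small resolution parameter. The results concern ancestry, not direct links or lags, and uniform consistency is impossible already for linear models.

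## 1 INTRODUCTION

Runge [1] observed that autocorrelation both hinders and helps causal discovery. It weakens conditional independence (CI) tests, but it also creates triples that orient contemporaneous links. His algorithm PCMCI⁺ exploits this under causal sufficiency and in the absence of measurement error. That paper is motivated by coarsely resolved data and names latent confounders as a next step. This raises the question of how much autocorrelation reveals when variables are missing and records are coarse and noisy.

CI methods for latent variables [2, 3] can be completely uninformative in this setting (Sect. 2.2). Other approaches restrict the hidden structure. Geiger et al. [4] treat first-order vector autoregressions with no more hidden than observed components. They need non-Gaussian noise, or else exclude influence on the hidden components and obtain finitely many candidates. Hochsprung et al. [5] identify linear effects for a given graph without links from observed to hidden variables. Hu and Shum [6] identify nonlinear Markov models with a hidden state under injectivity conditions and limited feedback. Gong et al. [7, 8] handle subsampling and aggregation in causally sufficient linear non-Gaussian models. All of these work with the joint distribution of the recorded series.

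Here we show that the separate autocorrelation functions suffice. Let $R_j$ be the set of decay rates in the autocorrelation function of the $j$-th record. In the model classes of Sect. 2.1, for generic mechanisms and recorded variables with a lag-one autodependency,

$$X^i \text{ is an ancestor of } X^j \iff R_i\subseteq R_j .$$

The model for this statement is Lemma 1 of [1]. There, under faithfulness, the lagged conditioning set of a variable contains those of its contemporaneous ancestors. We replace the conditioning sets by sets that remain observable when the ancestors are hidden.

Several ingredients have antecedents.

- For linear systems, the final equations of Zellner and Palm [9] show that each component inherits its autoregressive polynomial from the system, up to cancellations. Aggregation raises the roots to a power [10]. Our linear case is close to these facts.
- For deterministic systems, Takens' theorem [11] underlies the principle that an effect carries the dynamics of its causes [12, 13].
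- Eigenvalues of a subsystem are known to be eigenvalues of the whole system [14].
- Correlation decay rates are studied as Ruelle–Pollicott resonances [15, 16].

The main new step is to rule out cancellation of every resonance in nonlinear stochastic systems with feedback.

Section 2 sets up the problem, Sect. 3 gives the method and theorems, and Sect. 4 shows their limits. Proofs are in the Supplementary Material.

## 2 CAUSAL DISCOVERY FROM INCOMPLETE RECORDS

### 2.1 PRELIMINARIES

Consider variables $X^1,\dots,X^N$ and a time series graph with nodes $X^j_t$. Its links $X^i_{t-\tau}\to X^j_t$, $0\le\tau\le\tau_{\max}$, repeat for all $t$, and its contemporaneous part is acyclic. We call $i$ an *ancestor* of $j$, written $i\in\mathrm{An}(j)$, if $i=j$ or a directed path leads from a node of $X^i$ to a node of $X^j$. A set $A$ of variables is *ancestral* if it contains the ancestors of its members. The subprocess $X^A$ then evolves autonomously.

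The process is the stationary solution of

$$X^j_t=F_j\big(\mathcal P(X^j_t),\xi^j_t\big)+\sigma_j\eta^j_t ,\qquad \sigma_j>0. \tag{1}$$

Here $\mathcal P(X^j_t)$ lists the $d_j$ parents and $\xi^j_t$ is uniform on $[0,1]$. All noise sequences are i.i.d. and mutually independent. Write $C_0$ for the continuous functions vanishing at infinity. We consider four classes.

- **(L) Linear.** Each $F_j$ is linear in the parents. The $\eta^j_t$ have mean zero, variance one and finite fourth moment. With $C_\tau$ the matrix of lag-$\tau$ coefficients, $M(z)=I-\sum_\tau C_\tau z^\tau$ is invertible for $|z|\le1$.
- **(N1) General.** $F_j\in C_0(\mathbb R^{d_j}\times[0,1])$.
- **(N2) Additive noise.** $F_j\in C_0(\mathbb R^{d_j})$ does not depend on $\xi^j_t$.
- **(N3) Additive.** $F_j$ is a sum of functions in $C_0(\mathbb R)$, one for each parent.

In (N1)–(N3) the $\eta^j_t$ are standard Gaussian, and the $\sigma_j$ are fixed but may be arbitrarily small. The parameter space $\Theta$ is the separable Banach space of all these functions with the supremum norm. Membership in $C_0$ does not restrict a continuous function on any given bounded set.

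Only the variables in a subset $O$ are recorded, as

$$Y^j_n=\frac1{\ell_j}\sum_{r=0}^{\ell_j-1}h_j\big(X^j_{mn-r}\big)+\varepsilon^j_n ,\qquad j\in O. \tag{2}$$

Here $m\ge1$ is the sampling step, $\ell_j\ge1$ is an averaging length, and $h_j$ is a sensor response. For each $j$, the measurement noise $\varepsilon^j_n$ is i.i.d., independent of the process, and has finite fourth moment. None of $N,\tau_{\max},m,\ell_j,h_j$ needs to be known.

### 2.2 CONDITIONAL INDEPENDENCE METHODS

Let $X$, $Y$ and a hidden $H$ each depend on their previous value, with $H_t\to X_t$ and $H_t\to Y_t$. Any two observed nodes are joined by a collider-free path whose interior nodes all belong to $H$. No set of observed nodes d-separates them.

This remains true if we add a link from $X$ to $Y$, a link from $Y$ to $X$, or a feedback loop. Under faithfulness, CI tests therefore cannot distinguish these four graphs.

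### 2.3 AUTOCORRELATION

Let $\gamma_j(n)=\operatorname{Cov}(Y^j_0,Y^j_n)$. Under Assumptions 1 below, $\sum_{n\ge1}\gamma_j(n)z^n$ extends meromorphically to $\mathbb C$ (Sects. S1 and S2.2).

**Definition 1 (Resonances).** The set $R_j$ consists of the reciprocals of the poles of this function. The *order* of a resonance is the order of the pole.

Equivalently, there are nonzero polynomials $e_w$ such that

$$\gamma_j(n)=\sum_{w\in R_j,\ |w|>\rho}e_w(n)\,w^n+O(\rho^n) \tag{3}$$

for every $\rho>0$ that is not the modulus of a resonance. The order of $w$ is $\deg e_w+1$.

Suppose the example of Sect. 2.2 is linear with generic coefficients, with $m=1$ and autodependency coefficients $a_H,a_X,a_Y$. The resonances are as follows.

| Links between $X$ and $Y$ | $R_X$ | $R_Y$ |
|---|---|---|
| none | $\{a_H,a_X\}$ | $\{a_H,a_Y\}$ |
| $X_t\to Y_t$ | $\{a_H,a_X\}$ | $\{a_H,a_X,a_Y\}$ |
| $Y_t\to X_t$ | $\{a_H,a_X,a_Y\}$ | $\{a_H,a_Y\}$ |

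With a feedback loop, $R_X=R_Y$. The four graphs are thus separated.

Nonlinear models are harder. They can have infinitely many resonances, and these do not belong to individual variables. A resonance can also fail to be transmitted: the square of a centered Gaussian AR(1) process with coefficient $a$ shows $a^2$ but not $a$. Inside a feedback loop, a perturbation meant to expose a resonance also moves it.

## 3 RESONANCE INCLUSION

### 3.1 ALGORITHM

The algorithm fits a shortest linear recurrence to the tail of each sample autocovariance, as in Prony's method, and compares the roots. Its only parameter is a resolution $\rho\in(0,1)$. Rates of modulus below $\rho$ are ignored.

> **Algorithm 1.** Input: records of length $T$ and a resolution $\rho$.
>
> 1. Set $L=\lfloor \log T/(2\log(1/\rho))\rfloor$ and $\epsilon_T=(\log T)^3/\sqrt T$.
> 2. For each $j\in O$, compute the sample autocovariances $\hat\gamma_j(n)$, $n\le3L$.
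> 3. Call a monic polynomial $q(x)=\sum_l q_lx^l$ *admissible* if its degree is at most $L$, its roots lie in the closed unit disc, and $|\sum_l q_l\hat\gamma_j(n+l)|\le\epsilon_T$ for $L\le n\le2L$.
> 4. Let $\hat R_j$ be the root set of an admissible polynomial of least degree, or $\emptyset$ if there is none.
> 5. Report $i$ as an ancestor of $j$ if every point of $\hat R_i$ is within $1/\log T$ of a point of $\hat R_j$.

No step uses a cross-correlation, so the records may come from different periods.

### 3.2 THEORETICAL RESULTS

**Assumptions 1.** The model belongs to (L), (N1), (N2) or (N3) and is recorded as in (2). Every $j\in O$ has the link $X^j_{t-1}\to X^j_t$. In (L), each $h_j$ is the identity. In (N1)–(N3), each $h_j$ is the identity or a bounded Borel function with different limits at $-\infty$ and $+\infty$.

Saturating sensors and binary thresholds are thus allowed in the nonlinear classes. Hidden variables need not be autocorrelated.

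**Definition 2 (Generic).** In (L), a set of coefficients and noise scales is *negligible* if it is Lebesgue null. In (N1)–(N3), a subset of $\Theta$ is *negligible* if it is meagre and has probability zero whenever the $N$ mechanisms are drawn independently from Gaussian measures of full support. A statement holds *generically* if it holds outside a negligible set. This set may depend on the graph, the recording scheme and any fixed noise scales.

In (L) this is the usual sense in which faithfulness is generic (cf. [17]). In the nonlinear classes the Gaussian measures may have any mean and arbitrarily small scale. A generic statement therefore holds almost surely after a small random perturbation of any model in the class.

For an ancestral set $A$, define its *spectrum* $\Lambda(A)$ as follows. In (L) it consists of the reciprocals of the zeros of $\det M_A(z)$, where $M_A$ is the principal submatrix on $A$. In (N1)–(N3) it consists of the eigenvalues other than $0$ and $1$ of the transition operator of $X^A$ (Sect. S1). Put $\Lambda(\emptyset)=\emptyset$ and $\Lambda(A)^m=\{\lambda^m:\lambda\in\Lambda(A)\}$.

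**Theorem 1 (Visibility).** *Under Assumptions 1, generically $R_j=\Lambda(\mathrm{An}(j))^m$ for every $j\in O$.*

The nonlinear proof separates the transmission of information from feedback. If a resonance were invisible on an open set of models, analyticity would keep it invisible on a large connected family. This family contains models with periodic mechanisms. In such a model, adding a multiple of the period to a variable changes its record and leaves the dynamics intact. These shifts can carry information about a parent. Induction along the graph then makes the resonance invisible in every function of the ancestors, which is impossible.

**Lemma 1 (Separation).** *In each of the four classes, generically all ancestral sets $A,A'$ satisfy:*

*(a) $\Lambda(A)^m\cap\Lambda(A')^m=\Lambda(A\cap A')^m$.*

*(b) If some $i\in A\setminus A'$ has the link $X^i_{t-1}\to X^i_t$, then $\Lambda(A)^m\not\subseteq\Lambda(A')^m$.*

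**Theorem 2 (Identification of ancestry).** *Under Assumptions 1, generically:*

*(a) For all $i,j\in O$, we have $i\in\mathrm{An}(j)$ if and only if $R_i\subseteq R_j$.*

*(b) For nonempty $J\subseteq O$, the set $\bigcap_{j\in J}R_j$ is empty if the members of $J$ have no common ancestor. It is nonempty if they have a common ancestor, hidden or recorded, with a lag-one autodependency.*

The criterion is the same in all classes. Hence two generic models with the same autocorrelation functions have the same ancestry on $O$, even if their classes and numbers of hidden variables differ. Equal sets indicate feedback, and strict inclusion indicates one-way causation. Overlapping but incomparable sets indicate a common driver with no causation in either direction.

**Theorem 3 (Consistency and rate).** *Let Assumptions 1 hold, let the model lie outside the negligible set of Theorem 2, and let $\rho$ not be the modulus of a resonance. With probability tending to one as $T\to\infty$:*

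*(a) Algorithm 1 reports every true ancestor. There is $\rho_0>0$, depending on the model, such that it reports no false ancestor if $\rho<\rho_0$.*

*(b) Every $w\in R_j$ of order $k$ with $|w|>\rho$ satisfies*

$$\operatorname{dist}(w,\hat R_j)\le C\big[(\log T)^3\,T^{-(1-\vartheta)/2}\big]^{1/k},\qquad \vartheta=\frac{\log|w|}{\log\rho},$$

*where $C$ depends on the model, the recording scheme and $\rho$.*

*In class (L), the choice $\rho=1/\log T$ returns the exact ancestry with probability tending to one.*

Resonances close to the unit circle have small $\vartheta$. At a given order and resolution, the strongest autocorrelation therefore has the best exponent.

## 4 LIMITS OF IDENTIFIABILITY

The first two examples are linear Gaussian and perfectly recorded. They apply to every method, including those that use the joint law.

**Autodependency cannot be dropped.** Compare the graph with links $X_t\to Y_t$ and $Y_{t-1}\to Y_t$ to the graph with $X_t\leftarrow H_t\to Y_t$ and $Y_{t-1}\to Y_t$, where $H$ is hidden. In both, $(X_t,\,Y_t-aY_{t-1})$ is i.i.d. Gaussian with an arbitrary positive definite covariance. Both parametrizations of these laws are surjective submersions, once the loadings of $H$ are not both zero. After any null set of parameters is deleted, each graph still produces almost every such law.

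**The negligible set cannot be dropped.** Let

$$X_t=aX_{t-1}+\eta^X_t,\qquad Y_t=bY_{t-1}+c\,(X_t-aX_{t-1})+\eta^Y_t .$$

These are two AR(1) processes with correlated innovations. The same law arises from a hidden white confounder with no link between $X$ and $Y$. Finite-sample laws depend continuously on the parameters in total variation, and generic parameters are dense. So no method is uniformly consistent, even over generic parameters.

**Lags are not determined.** Delaying a series leaves its autocorrelation function unchanged. Theorem 2 also makes no claim about which ancestors are direct parents.

## 5 CONCLUSIONS

In the classes studied, a generic effect inherits every decay rate of its causes, and a variable with a lag-one autodependency has a rate that its non-descendants lack. This identifies ancestry among such variables despite hidden drivers, feedback, subsampling, averaging and white measurement noise, including in cases where no conditional independence holds.

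The guarantees are asymptotic, and we report no numerical experiments. The constants deteriorate when resonances are close together or weakly expressed. The nonlinear proof uses the freedom of a full function space. It does not cover fixed finite-dimensional nonlinear families or unbounded nonlinear mechanisms, and extending it to these is a natural next step.

# SUPPLEMENTARY MATERIAL

## S1 Definitions

This section concerns (N1)–(N3). We use the following standard facts.

- The spectral (Riesz) projection for a circle that avoids the spectrum depends continuously and analytically on the operator [18].
- For Hilbert–Schmidt $K$, the regularized determinant $\det_2(I-K)$ is analytic in $K$ and vanishes exactly when $1$ is an eigenvalue. Moreover, $\operatorname{tr}K^2$ is the sum of the squared eigenvalues [19].
- A Gaussian measure of full support on a separable Banach space has a dense Cameron–Martin space. Its conditional laws on lines in a Cameron–Martin direction have densities [20].

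**Transition operators.** Let $\bar\Theta\supset\Theta$ be the Banach space obtained by replacing $C_0$ with the bounded Borel functions. *Bounded convergence* means convergence Lebesgue almost everywhere with a uniform bound. Every element of $\bar\Theta$ is such a limit of elements of $\Theta$ of no larger norm.

Fix an ancestral set $A$ and an integer $p\ge\max(1,\tau_{\max})$. The state $Z_t=(X^A_{t-p+1},\dots,X^A_t)$ is a Markov chain. Let $\mu$ be the product of the laws $\mathcal N(0,\sigma_j^2)$ over its coordinates. Let $\mathcal H_A=L^2(\mu;\mathbb C)$, with the bilinear pairing $\langle f,g\rangle=\int fg\,d\mu$. For $F\in\bar\Theta$ put

$$P_Ff(s)=\mathbb E[f(Z_{t+1})\mid Z_t=s],\qquad K_F=P_F^{\,p}.$$

Given its parents, $X^j_t$ has density

$$x\mapsto\int_0^1\exp\big((xF_j-F_j^2/2)/\sigma_j^2\big)\,d\xi$$

with respect to $\mathcal N(0,\sigma_j^2)$. The kernel $\kappa_F(s,s')$ of $K_F$ with respect to $\mu$ is a product of $p|A|$ such factors. Uniformly on bounded sets of $F$,

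$$C^{-1}e^{-C|s'|}\le\kappa_F(s,s')\le Ce^{C|s'|}. \tag{S1}$$

The upper bound also holds in modulus for complex $F$.

**Lemma S1.** *Let $F\in\bar\Theta$.*

*(a) $P_F$ is bounded. $K_F$ is Hilbert–Schmidt and maps $\mathcal H_A$ into the bounded functions.*

*(b) There is a unique stationary law, and it has a positive density $\pi_F\in\mathcal H_A$. The eigenvalue $1$ of $K_F$ is algebraically simple, and all other eigenvalues have modulus less than $1$.*

*(c) $P_F$, $K_F$ and $\pi_F$ are analytic along real lines in $\bar\Theta$. Under bounded convergence of $F$, the operator $K_F$ converges in Hilbert–Schmidt norm, $\pi_F$ converges in $\mathcal H_A$, and $P_F$ converges strongly.*

*Proof.* The claims on $K_F$ in (a) follow from (S1). For $P_F$, apply Cauchy–Schwarz in the newly generated coordinates and use that $\mu$ is a product measure.

The lower bound in (S1) is Doeblin's condition. It gives a unique invariant law for $K_F$, which is then invariant for $P_F$. By (S1) this law has a positive density in $\mathcal H_A$. Doeblin's condition also shows that $K_F$ contracts the oscillation of bounded functions by a factor less than $1$. Generalized eigenfunctions for nonzero eigenvalues lie in the range of $K_F$, so they are bounded. This proves (b).

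Along a complex line, the densities are entire in the line parameter and locally uniformly dominated as in (S1). Thus $P_F$ is analytic in operator norm and $K_F$ in Hilbert–Schmidt norm. Their convergence follows from dominated convergence. The claims on $\pi_F$ follow because the spectral projection at $1$ is $f\mapsto\langle\pi_F,f\rangle\mathbf 1$. ∎

**Observables.** An *observable* is a real Borel function of finitely many nodes of $X^A$, of at most linear growth. Let $v^{(n)}$ be the observable $v$ shifted forward by $n$ steps.

Given observables $u,v$, choose $t_1,t_2$ so that $u$ involves only times $\le t_1-p$ and $v$ only times $>t_2$. The functions

$$\alpha_u(s)=\mathbb E[u\,\kappa_F(Z_{t_1-p},s)],\qquad \beta_v(s)=\mathbb E[v\mid Z_{t_2}=s]$$

lie in $\mathcal H_A$. By the Markov property,

$$\mathbb E[u\,v^{(n)}]=\langle\alpha_u,P_F^{\,n+t_2-t_1}\beta_v\rangle,\qquad n\ge t_1-t_2. \tag{S2}$$

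Since $P_F^p$ is compact, $(I-zP_F)^{-1}$ is meromorphic on $\mathbb C$. Thus (S2) has an expansion of the form (3) whose rates are eigenvalues of $P_F$. The term with rate $1$ is $\mathbb Eu\,\mathbb Ev$.

For bounded functions $u,v$ of $Z_0$, we also have

$$\mathbb E[u\,v^{(n)}]=\langle\pi_Fu,P_F^nv\rangle .$$

The functions $\pi_Fu$ and the functions $v$ each span a dense subspace of $\mathcal H_A$. Consequently,

$$\text{every nonzero eigenvalue of }P_F\text{ occurs as a rate for some bounded }u,v. \tag{S3}$$

Hence $\Lambda(A)$ is exactly the set of rates in covariances of observables of $X^A$. It does not depend on $p$, and it increases with $A$.

Now take $A=\mathrm{An}(j)$, $h=h_j(X^j_0)$ and $\ell=\ell_j$. For $n\ge1$,

$$\gamma_j(n)=\ell^{-2}\sum_{r,r'=0}^{\ell-1}\operatorname{Cov}\big(h,h^{(mn+r-r')}\big). \tag{S4}$$

This gives (3), and shows that $R_j\subseteq\Lambda(\mathrm{An}(j))^m$ for every $F$.

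**Localizing to a disc.** Let $\Delta$ be an open disc whose closure avoids $0$ and $1$. Let $U_\Delta$ be the open set of $F\in\bar\Theta$ for which $K_F$ has no eigenvalue on $\partial\Delta$. For such $F$, let $\Pi_F$ be the spectral projection of $K_F$ for $\Delta$. It has finite rank, and $P_F$ is invertible on its range. Define

$$c_{uv}(n)=\langle\alpha_u,P_F^{\,n+t_2-t_1}\Pi_F\beta_v\rangle,\qquad n\in\mathbb Z .$$

This is the sum of the terms in the expansion of (S2) whose rates satisfy $\lambda^p\in\Delta$. It has the following properties.

- **(C1)** It is determined by the sequence $\mathbb E[uv^{(n)}]$. It is bilinear in $(u,v)$. Shifting $v$ by $s$ replaces $n$ by $n+s$, and shifting $u$ by $s$ replaces $n$ by $n-s$.
- **(C2)** For $n\ge t_1-t_2$, it is analytic in $F$ along segments in $U_\Delta$. It is jointly continuous under bounded convergence of $F$ within $U_\Delta$ and almost everywhere convergence of $u,v$ on fixed nodes with a common growth bound.
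- **(C3)** For fixed $F$ and bounded functions $u,v$ of one fixed node, it is jointly sequentially continuous under weak-* convergence in $L^\infty(\mathbb R)$.

Property (C1) is uniqueness of the expansion. Property (C2) follows from Lemma S1(c), because $\alpha_u$ and $\beta_v$ are integrals of $u$ and $v$ against $\pi_F$ and finitely many transition densities. For (C3), note that $\Pi_F$ has finite rank. So $c_{uv}(n)$ is a finite sum of products of an integral of $u$ and an integral of $v$, each against an absolutely continuous finite complex measure.

**Lemma S2.** *Let $V$ be a connected open subset of a real Banach space. Let $\phi:V\to\mathbb C$ be continuous and analytic along segments. If $\phi$ vanishes on a nonempty open set, it vanishes on $V$. Otherwise its zero set is meagre and, if the space is separable, null for every Gaussian measure of full support.*

*Proof.* If a ball in $V$ meets the interior of the zero set, analyticity along segments makes $\phi$ vanish on that ball. So the interior of the zero set is open and closed in $V$. This proves the first claim and meagreness.

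Take a countable dense set of Cameron–Martin directions. At each zero $x$, the function $\phi$ is not identically zero on any ball around $x$. Hence, for one of these directions $g$, some derivative of $s\mapsto\phi(x+sg)$ at $s=0$ is nonzero. For fixed $g$, the zeros with this property form a Borel set that meets each line in direction $g$ in a countable set. This set is null. ∎

## S2 Proofs

### S2.1 Proof of Theorem 1 for the nonlinear classes

Fix $j\in O$ and take $A,h,\ell$ as in (S4). For $F\in U_\Delta$, define a sequence-valued symmetric bilinear form by

$$Q_F(u,v)(n)=\sum_{r,r'=0}^{\ell-1}(c_{uv}+c_{vu})(mn+r-r').$$

This sequence is an exponential polynomial with nonzero rates. It therefore vanishes identically if it vanishes for all large $n$. We first prove the following lemma.

**Lemma S3.** *Suppose $Q_G(h,h)=0$ for all $G$ in a neighborhood in $\Theta$ of some $F\in\Theta\cap U_\Delta$. Then $K_F$ has no eigenvalue in $\Delta$.*

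*Proof.* Let $\mathcal C$ be the connected component of $U_\Delta\subset\bar\Theta$ containing $F$.

**Step 1: $Q_G(h,h)=0$ on $\mathcal C$.** Every element of a small ball around $F$ in $\bar\Theta$ is a bounded limit of elements of the corresponding ball in $\Theta$. By (C2) the identity holds on the ball in $\bar\Theta$. By Lemma S2 it holds on $\mathcal C$.

Call a finite set $\mathcal S$ of nodes *silent* if $Q_G(u,u)=0$ for all $G\in\mathcal C$ and all bounded Borel functions $u$ of $\mathcal S$. We will show that every finite set of nodes of $X^A$ is silent.

**Step 2: Reduction to periodic mechanisms.** Let $\|\cdot\|_1$ be the $L^1$ norm on $\bar\Theta$ with standard Gaussian weight on the parent arguments. For each $G\in\mathcal C$ and $b\ge\|G\|_\infty$, there is $\epsilon>0$ such that

$$\{G'\in\bar\Theta:\ \|G'\|_\infty\le b,\ \|G'-G\|_1<\epsilon\}\subset\mathcal C. \tag{S5}$$

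Indeed, $L^1$-convergent sequences have almost everywhere convergent subsequences. So by Lemma S1(c) the set lies in $U_\Delta$ for small $\epsilon$. It is convex and contains $G$, hence it lies in $\mathcal C$.

For $\omega>0$, let $[x]\in[-\omega/2,\omega/2)$ be the residue of $x$ modulo $\omega$. Replace every parent argument of $G$, and every argument of a bounded observable $u$, by its residue. The results $G^\omega$ and $u^\omega$ converge boundedly to $G$ and $u$ as $\omega\to\infty$. By (S5), $G^\omega\in\mathcal C$ for large $\omega$.

By (C2), silence of $\mathcal S$ therefore follows once $Q_G(u,u)=0$ is known whenever $G\in\mathcal C$ and the bounded function $u$ of $\mathcal S$ are both $\omega$-periodic. In Steps 3–5 we fix such $\omega$ and $G$, and identify subsets of $\mathbb R/\omega\mathbb Z$ with periodic subsets of $\mathbb R$.

**Step 3: Signals without feedback.** Fix a link $X^i_{t-\tau}\to X^k_t$ within $A$. Let $\chi:\mathbb R/\omega\mathbb Z\to\{-1,0,1\}$ be Borel. Define $G_s\in\bar\Theta$ by adding $s\omega\,\chi(X^i_{t-\tau})$ to the mechanism of $X^k$. This is possible in each of (N1)–(N3). We claim that there is $\delta>0$ such that

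$$G_s\in\mathcal C\ \text{ for all }s\in\mathbb R,\quad\text{whenever }\{\chi\ne0\}\text{ has measure}<\delta\text{ in }\mathbb R/\omega\mathbb Z. \tag{S6}$$

For $s\in[0,1]$ this follows from (S5), since the Gaussian law reduced modulo $\omega$ has a bounded density.

All mechanisms of $G_s$ are periodic, so the range of $K_{G_s}$ consists of bounded periodic functions. Run $G_s$ and $G_{s+1}$ from the same state with the same noise. By induction, the two trajectories agree modulo $\omega$. Hence $K_{G_s}$ and $K_{G_{s+1}}$ agree on periodic functions and have the same nonzero eigenvalues. The whole line thus lies in $U_\Delta$, and therefore in $\mathcal C$. This proves (S6).

Let $X$ be the stationary process for $G$, and let $n$ be an integer. Replace

$$X^k_t\quad\text{by}\quad X^k_t+n\omega\,\chi(X^i_{t-\tau})\qquad\text{for all }t, \tag{S7}$$

and keep the other variables. By periodicity the new process solves (1) for $G_n$, so it is the stationary process for $G_n$. If $\tilde u$ denotes the observable $u$ after the substitution (S7), then (C1) gives

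$$Q_{G_n}(u,u)=Q_G(\tilde u,\tilde u). \tag{S8}$$

**Step 4: $\{X^j_{-1}\}$ is silent.** Apply Step 3 to the link $X^j_{t-1}\to X^j_t$. Let $I_1,I_2$ be disjoint Borel sets of total measure less than $\delta$. Put $\chi=\epsilon_1\mathbf 1_{I_1}+\epsilon_2\mathbf 1_{I_2}$ with signs $\epsilon_1,\epsilon_2$. With the indicators evaluated at $X^j_{-1}$,

$$\tilde h=u_0+\epsilon_1\mathbf 1_{I_1}g_n+\epsilon_2\mathbf 1_{I_2}g_n,\qquad g_n=\tfrac12\big(h_j(X^j_0+n\omega)-h_j(X^j_0-n\omega)\big),$$

where $u_0$ does not depend on the signs.

By Step 1 and (S8), $Q_G(\tilde h,\tilde h)=0$. Multiplying by $\epsilon_1\epsilon_2$ and averaging over the signs gives

$$Q_G(\mathbf 1_{I_1}g_n,\ \mathbf 1_{I_2}g_n)=0.$$

If $h_j$ is the identity, then $g_n=n\omega$. Otherwise $g_n$ converges boundedly to a nonzero constant as $n\to\infty$. In both cases $Q_G(\mathbf 1_{I_1},\mathbf 1_{I_2})=0$.

Let $I$ be an arc of length less than $\delta$. Cut it into ever finer equal pieces, assigned alternately to $I_1$ and $I_2$. Both indicators converge weak-* to $\frac12\mathbf 1_I$, so $Q_G(\mathbf 1_I,\mathbf 1_I)=0$ by (C3).

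By bilinearity, $Q_G(u,u)=0$ for every step function $u$ on arcs shorter than $\delta/2$. Bounded limits give all bounded periodic Borel functions, and Step 2 applies.

**Step 5: Silence passes to parents.** Let $\mathcal S$ be silent. Let $x$ be a node in $\mathcal S$ and let $y\notin\mathcal S$ be a parent of $x$. We show that $\mathcal S\cup\{y\}$ is silent.

Apply Step 3 to the link $y\to x$ with $\chi=\mathbf 1_{I_1}-\mathbf 1_{I_2}$, where $I_1,I_2$ are disjoint arcs shorter than $\delta/2$. For bounded periodic functions $u_1,u_2$ of $\mathcal S$, put

$$v_n=u_1\mathbf 1\{x>n\omega/2\}+u_2\mathbf 1\{x<-n\omega/2\}.$$

This is a function of $\mathcal S$, and $G_n\in\mathcal C$. Hence $Q_{G_n}(v_n,v_n)=0$.

The substitution (S7) leaves $u_1$ and $u_2$ unchanged. As $n\to\infty$, the observable $\tilde v_n$ therefore converges boundedly to

$$v=u_1\mathbf 1_{I_1}(y)+u_2\mathbf 1_{I_2}(y).$$

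By (S8) and (C2), $Q_G(v,v)=0$. Since $u_1$ and $u_2$ are arbitrary, the diagonal and cross terms vanish separately.

It follows that $Q_G(u,u)=0$ for $u=\sum_lu_l\mathbf 1_{I_l}(y)$, where $(I_l)$ is any sufficiently fine partition into arcs. Every bounded periodic function of $\mathcal S\cup\{y\}$ is a bounded limit of such sums, namely its averages over dyadic arcs in $y$. Step 2 applies again.

**Step 6: Conclusion.** Every variable in $A$ has a directed path to $X^j$, and $X^j$ has a lag-one autodependency. So every sufficiently early node of $X^A$ has a directed path to $X^j_{-1}$. By Steps 4 and 5, any finite set of such nodes lies in a silent set. By stationarity, every finite set of nodes of $X^A$ is silent.

Polarization now gives $Q_F(u,v^{(s)})(0)=0$ for all bounded observables $u,v$ and all $s\in\mathbb Z$. By (C1) this reads

$$\sum_{r,r'}c_{uv}(s+r-r')+\sum_{r,r'}c_{vu}(-s+r-r')=0 .$$

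As functions of $s$, both sums are exponential polynomials. The first has rates inside the unit circle and the second has rates outside it. So each sum vanishes.

The filter $c(s)\mapsto\sum_{r,r'}c(s+r-r')$ multiplies the leading coefficient at rate $\lambda$ by $(\sum_r\lambda^r)(\sum_r\lambda^{-r})$. This factor is nonzero for $0<|\lambda|<1$. Thus $c_{uv}=0$ for all bounded $u,v$. By (S3), $K_F$ has no eigenvalue in $\Delta$. ∎

We can now prove the theorem. Let $p\ge\tau_{\max}$ range over the multiples of $m$. Let $\Delta$ range over the discs as above with rational center and radius. Let $V$ range over the connected components of $\Theta\cap U_\Delta$ on which $\Pi_F\ne0$, noting that the rank of $\Pi_F$ is constant on each component. Since $\Theta$ is separable, there are countably many triples $(p,\Delta,V)$.

For each triple, Lemma S3 provides a large $n$ such that $F\mapsto Q_F(h,h)(n)$ is not identically zero on $V$. Its zero set is negligible by Lemma S2. Let $F$ lie outside the union of these sets, and let $\lambda\in\Lambda(A)$.

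Only finitely many eigenvalues have modulus $|\lambda|$. So if $p/m$ is a sufficiently large prime, every eigenvalue $\lambda'$ with $\lambda'^p=\lambda^p$ satisfies $\lambda'^m=\lambda^m$. Choose $\Delta\ni\lambda^p$ whose closure contains no other eigenvalue of $K_F$.

By (S4), $Q_F(h,h)/(2\ell^2)$ is then exactly the term of $\gamma_j$ with rate $\lambda^m$. It is nonzero, so $\lambda^m\in R_j$. The reverse inclusion was noted after (S4). ∎

### S2.2 Proof of Theorem 1 for the linear class

Let $A=\mathrm{An}(j)$ and let $c$ be the vector of coefficients of the links within $A$. Put

$$D=\det M_A,\qquad \Psi=M_A^{-1},\qquad W(z)=\ell_j^{-1}\sum_{r<\ell_j}z^r .$$

Before subsampling, the averaged series has autocovariance generating function

$$W(z)W(1/z)\sum_k\sigma_k^2\,\Psi_{jk}(z)\Psi_{jk}(1/z).$$

This function is rational, and its poles in $|z|>1$ are zeros of $D$. Hence (3) holds, and $R_j\subseteq\Lambda(A)^m$. For large $n$, $\gamma_j(n)$ equals the finite sum over all resonances.

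If the zeros of $D$ are simple, the residue theorem gives, for large $n$,

$$\gamma_j(n)=-\sum_{D(z)=0}z^{-mn}\sum_k\sigma_k^2r_k(z),\qquad r_k(z)=\frac{W(z)W(1/z)\,(\operatorname{adj}M_A)_{jk}(z)\,\Psi_{jk}(1/z)}{zD'(z)}. \tag{S9}$$

We will use that two coprime polynomials in $\mathbb C[z,c]$ have no common root $z$ for almost every real $c$. This holds because some polynomial combination of them is a nonzero polynomial in $c$ alone.

We have $D=1$ at $c=0$. We also have $D=1$ at $z=0$, by contemporaneous acyclicity. So each irreducible factor of $D$ can be normalized to equal $1$ on both sets, and it involves both $z$ and $c$. Since $D$ has degree at most one in each coefficient, no factor is repeated, and distinct factors involve disjoint sets of coefficients.

Fix an irreducible factor $q$, and let

$$\mathcal Z=\{\zeta:\ \zeta^m=1,\ q(\zeta z,c)=q(z,c)\}.$$

For an irreducible factor $q'$ and $\zeta^m=1$, the polynomials $q(z,c)$ and $q'(\zeta z,c)$ are coprime unless $q'=q$ and $\zeta\in\mathcal Z$. So for almost every $c$, the zeros of $D$ with the same $m$-th power as a root $z$ of $q$ are exactly the $\zeta z$ with $\zeta\in\mathcal Z$. The coefficient of $z^{-mn}$ in (S9) is then

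$$-\sum_k\sigma_k^2\,\bar r_k(z),\qquad \bar r_k(z)=\sum_{\zeta\in\mathcal Z}r_k(\zeta z). \tag{S10}$$

We exhibit one point of $\{q=0\}$ at which $D'\neq0$ and some $\bar r_k$ is regular and nonzero. A nonconstant monomial of $q$ is also a monomial of $D$. It thus corresponds to a family of disjoint directed cycles of variables. Choose one of these cycles and a shortest path from it to $j$, starting at a variable $k$ on the cycle. The path is empty if $j$ lies on the cycle.

Give the path coefficients the value $1$, let the cycle coefficients have product $a\in(0,1)$, and set all others to zero. If $d\ge1$ and $e\ge0$ are the total lags of the cycle and the path, then

$$D=1-az^d,\qquad \Psi_{jk}=\frac{z^e}{1-az^d}.$$

The other factors of $D$ do not involve the cycle coefficients. They divide $1$ when those coefficients vanish, so they equal $1$ here and $q=1-az^d$. In particular $\zeta^d=1$ for $\zeta\in\mathcal Z$. At $z=a^{-1/d}$ we get

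$$\bar r_k(z)=-\frac1{d(1-a^2)}\sum_{\zeta\in\mathcal Z}W(\zeta z)\,W\big(1/(\zeta z)\big).$$

As $\mathcal Z$ is a group, the sum is a Laurent polynomial with nonnegative coefficients and positive constant term. It is therefore positive, and we have found the required point.

It follows that $q$ is coprime to $D'$ and to the numerator and denominator of $\bar r_k$. For almost every $c$, every root of $q$ is thus a simple zero of $D$ with $\bar r_k\ne0$. Then (S10) is nonzero for almost all noise scales. Applying this to each factor $q$ proves the theorem. ∎

### S2.3 Proof of Lemma 1

There are finitely many pairs, so fix $A$ and $A'$. The set $B=A\cap A'$ is ancestral. We may assume $B\ne A$, since $\Lambda$ is increasing.

*Nonlinear classes.* Let $p$ be a multiple of $m$, and write $P_A,K_A$ for the operators of $X^A$. The subspace $\mathcal H_B\subset\mathcal H_A$ is invariant, and $P_A$ restricts to $P_B$ on it. For $B=\emptyset$ it consists of the constants. Let $\bar K$ be the Hilbert–Schmidt operator induced by $K_A$ on $\mathcal H_A/\mathcal H_B$.

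We first show that, generically, $\bar K$ and $K_{A'}$ have no common nonzero eigenvalue. The set where they have one is a countable union of closed sets, indexed by a lower bound on its modulus.

Fix all mechanisms outside $A\setminus B$. This fixes $K_{A'}$. For each of its countably many nonzero eigenvalues $\nu$, the function $\det_2(I-\bar K/\nu)$ is continuous and analytic along lines in the remaining mechanisms. If these mechanisms vanish, the variables in $A\setminus B$ are pure noise. Then $K_A$ maps into $\mathcal H_B$, so $\bar K=0$ and the determinant is $1$.

By Lemma S2, every section of the exceptional set is negligible. The theorems of Fubini and Kuratowski–Ulam show that the set itself is negligible.

Now let $\lambda\in\Lambda(A)$ with $\lambda^m\in\Lambda(A')^m$. Then $\lambda^p$ is an eigenvalue of $K_{A'}$, and hence not of $\bar K$. So every eigenfunction of $P_A$ for $\lambda$ lies in $\mathcal H_B$, and $\lambda\in\Lambda(B)$. Together with monotonicity, this proves (a).

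For (b), consider the element of $\bar\Theta$ with $F_i=\operatorname{sign}(X^i_{t-1})$ and all other mechanisms zero. The range of $K_A$ consists of functions of the sign of the latest value of $X^i$. These signs form a symmetric two-state chain with second eigenvalue

$$a=\mathbb P(|\sigma_i\eta^i_t|<1)>0.$$

Thus $\operatorname{tr}\bar K^2=a^{2p}\ne0$.

By Lemma S1(c), the trace is nonzero somewhere on $\Theta$. By Lemma S2, it is nonzero generically. Then $\bar K$ has a nonzero eigenvalue, which generically is not an eigenvalue of $K_{A'}$ and in particular is not $1$. It has the form $\lambda^p$ with $\lambda\in\Lambda(A)$. Since $m$ divides $p$, we get $\lambda^m\notin\Lambda(A')^m$.

*Linear class.* The matrix $M_A$ is block triangular, so

$$\det M_A=\det M_B\cdot\bar D,\qquad \bar D=\det M_{A\setminus B}.$$

The coefficients in $\bar D$ do not occur in $M_{A'}$, and $\bar D=1$ when they vanish. Fix the other coefficients. Only finitely many $z$ satisfy $z^{-m}\in\Lambda(A')^m$, and $\bar D$ is nonzero at all of them for almost all values of its coefficients. This proves (a).

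Under the hypothesis of (b), the coefficient of $z$ in $\bar D$ is a nonzero polynomial. So $\bar D$ generically has a zero $z$, and $z^{-m}\in\Lambda(A)^m\setminus\Lambda(A')^m$. ∎

### S2.4 Proof of Theorem 2

Exclude the negligible sets of Theorem 1 and Lemma 1.

If $i\in\mathrm{An}(j)$, then $\mathrm{An}(i)\subseteq\mathrm{An}(j)$, and so $R_i\subseteq R_j$. If $i\notin\mathrm{An}(j)$, Lemma 1(b) with $A=\mathrm{An}(i)$ and $A'=\mathrm{An}(j)$ gives $R_i\not\subseteq R_j$. This proves (a).

For (b), repeated use of Lemma 1(a) gives

$$\bigcap_{j\in J}R_j=\Lambda\Big(\bigcap_{j\in J}\mathrm{An}(j)\Big)^m .$$

This set is empty if there is no common ancestor. By Lemma 1(b) with $A'=\emptyset$, it is nonempty if some common ancestor has a lag-one autodependency. ∎

### S2.5 Proof of Theorem 3

Fix $j$. The sample autocovariances satisfy

$$\mathbb E|\hat\gamma_j(n)-\gamma_j(n)|\le C(n+1)/\sqrt T .$$

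In (L) this follows from Bartlett's variance formula. In (N1)–(N3), Doeblin's condition makes the process $\varphi$-mixing at a geometric rate, and the records have finite fourth moments. The bound then follows from Ibragimov's inequality $|\operatorname{Cov}(u,v)|\le2\varphi^{1/2}\|u\|_2\|v\|_2$, applied to the products $Y^j_tY^j_{t+n}$.

Since $L=O(\log T)$, it follows that

$$\max_{n\le3L}|\hat\gamma_j(n)-\gamma_j(n)|=o_{\mathbb P}(\epsilon_T).$$

Let $g(n)$ be the finite sum in (3). Since $\rho^L=O(T^{-1/2})$, we also have

$$\max_{L\le n\le3L}|\hat\gamma_j(n)-g(n)|=o_{\mathbb P}(\epsilon_T). \tag{S11}$$

Let $E$ be the forward shift on sequences. The monic polynomial of least degree with $q_*(E)g=0$ is

$$q_*(x)=\prod_{w\in R_j,\ |w|>\rho}(x-w)^{\deg e_w+1}.$$

Call its degree $k_*$. By (S11), $q_*$ is admissible with probability tending to one. The polynomial $q$ chosen by the algorithm then has degree at most $k_*$. If $k_*=0$, then $\hat R_j=\emptyset$, as required. Assume $k_*\ge1$.

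The absolute values of the coefficients of $q$ sum to at most $2^{k_*}$. So, with probability tending to one,

$$|q(E)g(n)|\le2\epsilon_T\qquad\text{for }L\le n\le 2L.$$

The sequence $q(E)g$ lies in the $k_*$-dimensional space $\ker q_*(E)$, which we norm by the first $k_*$ values. Thus

$$\|E^Lq(E)g\|\le C\epsilon_T. \tag{S12}$$

On this space, the eigenvalues of $E$ have modulus greater than some $\rho_1>\rho$. Hence, for some $\delta>0$,

$$\|q(E)g\|\le C\rho_1^{-L}\epsilon_T=O(T^{-\delta}).$$

By minimality of $q_*$, the linear map $r\mapsto r(E)g$ is injective on polynomials of degree less than $k_*$. So the remainder of $q$ modulo $q_*$ is $O(T^{-\delta})$. Because $q$ is monic, this forces $\deg q=k_*$ and $q-q_*=O(T^{-\delta})$. The roots of $q$ therefore converge to those of $q_*$, with multiplicity, at a polynomial rate.

The tolerance $1/\log T$ tends to zero more slowly than this. So, with probability tending to one, the algorithm reports $i$ as an ancestor of $j$ exactly when

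$$R_i\cap\{|w|>\rho\}\subseteq R_j .$$

By Theorem 2 this holds for every true ancestor. For each other pair $(i,j)$ choose a point of $R_i\setminus R_j$, and let $\rho_0$ be the least modulus of these points ($\rho_0=1$ if there is no such pair). This proves (a).

For (b), the coefficient of $n^{k-1}w^n$ is a linear functional on $\ker q_*(E)$. Its value at $E^Lq(E)g$ is $w^Lq(w)$ times the leading coefficient of $e_w$. By (S12),

$$|q(w)|\le C\epsilon_T|w|^{-L}\le C(\log T)^3\,T^{-(1-\vartheta)/2}.$$

Exactly $k$ roots of $q$ approach $w$, and the others stay away from it. Hence $\operatorname{dist}(w,\hat R_j)^k\le C|q(w)|$, which proves (b).

Finally, consider (L) with $\rho=1/\log T$. Then $L\to\infty$ and $L=o(\log T)$. Let $g$ be the sum over all of the finitely many resonances. Since $\gamma_j(n)=g(n)$ for large $n$, (S11) still holds. Moreover $\|E^{-L}\|\le C^L=T^{o(1)}$. The same argument shows that $\hat R_j$ converges to all of $R_j$ at a polynomial rate. By Theorem 2, the output is the exact ancestry with probability tending to one. ∎
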